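# Verified Self-Training with Inherited Generation Noise: A Conservation Law and a Logarithmic Risk Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated training on verified synthetic data reduces regression error geometrically when generation noise is injected at a fixed, sufficiently large scale. A generator trained by likelihood instead inherits its noise from the accepted samples. We analyze this process in Gaussian linear regression with $d$ covariates and $k$ accepted samples per generation. For every verifier that judges responses by their errors, the ratio of the parameter error to the generation variance obeys an exact conservation law. For an exact verifier with threshold $\delta$, we determine the risk trajectory, with sharp constants, as $d$ and $k/d$ grow. Under maximum likelihood the risk settles at $\delta^2/(2\log(k/d))$, even if training starts at the true parameter. The constant has two phase transitions in the sampling temperature, and maximum likelihood lies in the worst phase. Adding noise to the verifier lowers the limiting risk to order $d/k$. Any fixed temperature above one does the same, and freezing coordinates is equivalent to adding verifier noise.

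**Keywords:** Synthetic data, Verification, Variance collapse, Sampling temperature, Prediction risk.

## 1 Introduction

Fine-tuning a model on its own verified responses changes both its typical answer and the spread of its answers. The second change matters in later rounds, because a verifier can only choose among responses that the model still produces.

Sheen and Zhou (2026) analyze the first change in linear regression with Gaussian covariates. Their generator adds noise of scale $\tilde\sigma$ to its predictions, and their verifier keeps the responses within $\delta$ of the truth. When $\delta/\tilde\sigma$ is small, repeated least squares drives the excess risk geometrically down to order $\delta^2d/k$, where $k$ is the accepted sample size. The noise is supplied from outside and has the same scale in every generation.

A model trained by likelihood also learns its variance from the accepted samples. We call this *inherited* noise and ask three questions. How is the decrease of the error tied to the decrease of the variance? Where does the risk end up? Which changes to the verifier or the sampler alter that limit?

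The following statement answers the second question. Here $R_t$ is the excess prediction risk after $t$ generations and $\sigma_0$ is the initial noise scale.

**Theorem 1.1 (Informal Risk Trajectory).** *Suppose that the coefficients and the variance are both refitted by maximum likelihood. If $d$, $k/d$ and $t$ are large, then with high probability*

$$
R_t\approx\underbrace{\frac{\delta^4R_0}{4\sigma_0^4\log^2t}}_{\text{initial error}}+\underbrace{\frac{\delta^2\,(1-e^{-td/k})}{2\log\min(t,k/d)}}_{\text{accumulated sampling error}}.
$$

Thus geometric convergence becomes logarithmic. To reach a long-run risk of $\epsilon\delta^2$, one needs about $de^{1/(2\epsilon)}$ accepted samples per generation, compared with order $d/\epsilon$ under injected noise.

### 1.1 Contributions

- **A conservation law.** The conditional mean of the ratio of error to variance is the same for every verifier that depends only on response errors. The identity is exact in finite samples.
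- **Sharp risk under exact verification.** We find the trajectory throughout the temperature window $1+cd/k$. The limiting constant changes form at $c=0$ and $c=1$, which correspond to the two standard variance estimators.
- **Recovery of the parametric rate.** A noisy verifier has limiting risk $d/(2\kappa k)$ for an explicit $\kappa$, and partial fine-tuning reduces exactly to this case. For higher temperatures we prove a nonasymptotic bound of order $\delta^2d/k$.

### 1.2 Related Work

**Variance collapse.** Without verification, repeated Gaussian fitting sends the variance to zero (Shumailov et al., 2024; Suresh et al., 2025). Alemohammad et al. (2024) include a variance multiplier, which plays the role of our temperature. Enlarging the fitted variance is an established remedy for premature convergence in estimation-of-distribution algorithms (Bosman et al., 2007). Cui et al. (2025) report an empirical exchange between entropy and performance in language models, of which our conservation law is an analogue.

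**Selection.** It is classical that selection on the response of a jointly Gaussian regression rescales the population coefficients (Goldberger, 1981). The idea that sampling drift overtakes selection on a flat fitness surface comes from population genetics (Hartl et al., 1985).

**Verification.** Ferbach et al. (2024) study curated retraining at the population level. Metta (2026) studies sampling losses under verifier weights on finite answer sets. Plesner et al. (2026) find experimentally that training tolerates noisy rewards. Yi et al. (2026) prove geometric contraction in linear regression with a fixed orthogonal design and fixed generation noise.

The closest work is Sheen and Zhou (2026). Their Appendix E contains the two population identities behind our conservation law: selection multiplies the error and the residual variance by the same factor. They use the second identity to bound sampling error. We feed it back into the generator. The verifier's effect then fades over time, and the process leaves the range covered by their contraction theorem.

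### 1.3 Organization and Notation

Section 2 defines the process, Section 3 states the results, and Section 4 outlines the argument. The appendices give the proofs.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{L^p}$ for the norm of a random variable. The constant $C$ may change between lines.

## 2 Problem Setting

Let $\beta^*\in\mathbb R^d$, and let $\Sigma$ be any positive definite matrix. The generator at time $t$ is a pair $(\hat\beta_t,\sigma_t)$, with a deterministic initial value and $\sigma_0>0$. Its error and excess prediction risk are

$$
e_t=\hat\beta_t-\beta^*,\qquad R_t=e_t^\top\Sigma e_t .
$$

It produces independent candidates

$$
x\sim\mathcal N(0,\Sigma),\qquad y=x^\top\hat\beta_t+\sigma_t\varepsilon,\qquad \xi=y-x^\top\beta^*,
$$

where $\varepsilon$ is standard normal and independent of $x$. A candidate is accepted when

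$$
|\xi+\sqrt F\,\varepsilon'|\le\delta,
$$

with a fresh standard normal $\varepsilon'$. The verifier is *exact* if $F=0$ and *noisy* if $F>0$.

Sampling continues until $k$ candidates are accepted. Then $\hat\beta_{t+1}$ is their least squares fit, and

$$
\sigma_{t+1}^2=\frac{\tau}{k}\sum_{i=1}^k(y_i-x_i^\top\hat\beta_{t+1})^2 .
$$

We call $\tau>0$ the temperature. Maximum likelihood is $\tau=1$, and the usual degrees-of-freedom correction is $\tau=k/(k-d)$. Let $\mathcal F_t$ be the history up to time $t$, and put $\gamma=d/k$.

**Assumption 2.1 (Asymptotic regime).** The quantities $\delta>0$, $F\ge0$, $K\ge1$ and $c\in\mathbb R$ are fixed. Along a sequence of problems,

$$
d\to\infty,\qquad \gamma\to0,\qquad (\tau-1)/\gamma\to c,\qquad K^{-1}\le\sigma_0^2\le K,\qquad R_0\le K.
$$

The generation $t$ is deterministic and tends to infinity at any rate, except that $\gamma t$ stays bounded if $c=1$.

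## 3 Main Results

### 3.1 Conservation Law

The first result allows more general verifiers, including adaptive thresholds and selection of the best $k$ candidates from a pool.

**Theorem 3.1 (Error-to-Variance Ratio).** *Let $k\ge d+3$. Suppose that $k$ distinct candidates are chosen by any rule depending only on $\mathcal F_t$, the candidate errors, and independent randomization. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the chosen errors. Then*

$$
\mathbb E\left[\frac{e_{t+1}}{\sigma_{t+1}^2}\,\middle|\,\mathcal G_t\right]=\frac{k}{\tau(k-d-2)}\cdot\frac{e_t}{\sigma_t^2}.
$$

The verifier does not appear on the right side. At $\tau=k/(k-d-2)$ the ratio is conserved in conditional mean. In this sense, a verifier shrinks the error only by shrinking the generation variance in the same proportion.

### 3.2 Exact Verification

For $c\le0$, let $r_c(s)=(1-e^{-(1-c)s})/(1-c)$. For $c\ge0$, let $r_c$ solve

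$$
r'=\frac{(1-r)\bigl(1-(2c-1)r\bigr)}{1+r},\qquad r(0)=0. \tag{1}
$$

Both definitions give $r_0(s)=1-e^{-s}$.

**Theorem 3.2 (Risk under Exact Verification).** *Under Assumption 2.1 with $F=0$,*

$$
R_t=(1+o_P(1))\left[\frac{\delta^4R_0}{4\sigma_0^4\log^2t}+\frac{\delta^2\,r_c(td/k)}{2\log\min(t,k/d)}\right].
$$

*In particular, if $c\ne1$ and $td/k\to\infty$, then*

$$
\frac{2\log(k/d)}{\delta^2}\,R_t\ \xrightarrow{\ P\ }\ 
\begin{cases}1/(1-c),&c\le0,\\ 1,&0\le c<1,\\ 1/(2c-1),&c>1.\end{cases}
$$

The limit does not depend on the initial error. Long training therefore damages any initial estimator with $R_0\ll\delta^2/\log(k/d)$.

When $R_0$ is of constant order, the risk first falls and then rises. It has order $\log^{-2}(k/d)$ at $t\asymp(k/d)\log^{-2}(k/d)$ and ends at order $\log^{-1}(k/d)$.

The worst temperatures in this window lie between the two standard variance estimators. A lower temperature helps by extinguishing the noise before much sampling error accumulates. A higher temperature helps by sustaining the noise, so that the verifier keeps correcting the error.

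### 3.3 Noisy Verification and Partial Fine-Tuning

For $F>0$, define

$$
\kappa=\frac{2\delta\,\phi(\delta/\sqrt F)}{F^{3/2}\,\bigl(2\Phi(\delta/\sqrt F)-1\bigr)}.
$$

**Theorem 3.3 (Risk under Noisy Verification).** *Under Assumption 2.1 with $F>0$,*

$$
R_t=(1+o_P(1))\left[\frac{R_0}{\kappa^2\sigma_0^4t^2}+\frac{d}{2\kappa k}\right].
$$

The noisy verifier thus needs exponentially fewer samples than the exact one to reach a small long-run risk. An exact verifier treats all errors in $[-\delta,\delta]$ alike, whereas a noisy verifier favors smaller errors at every scale. A learner with an exact verifier can obtain this improvement by submitting a perturbed response and training on the unperturbed one.

Now suppose that only the coordinates in a set $S$ are refitted. Let $F$ be the variance of $x_{-S}^\top e_{0,-S}$ given $x_S$. It is the smallest excess risk attainable with the other coordinates frozen.

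**Corollary 3.4 (Partial Fine-Tuning).** *Under exact verification and partial fine-tuning, $(R_t-F,\sigma_t)$ has the law of the risk and noise scale under full fine-tuning in dimension $|S|$ with verifier noise variance $F$. Suppose that $F>0$ is fixed and Assumption 2.1 holds with $|S|$ in place of $d$. Then*

$$
R_t-F=(1+o_P(1))\left[\frac{R_0-F}{\kappa^2\sigma_0^4t^2}+\frac{|S|}{2\kappa k}\right].
$$

### 3.4 Higher Temperatures

**Theorem 3.5 (Nonasymptotic Bound).** *There is a universal constant $C$ with the following property. Let $F=0$, $d\ge1$ and $k\ge Cd$, and suppose that*

$$
q:=\frac1\tau\left(\frac{k}{k-d}+\frac Ck\right)<1 .
$$

*Then, for every initial generator and every $t\ge1$,*

$$
\mathbb ER_t\le \tau q^t\,\frac{\delta^2}{\sigma_0^2}R_0+\frac{C}{1-q}\cdot\frac{\delta^2d}{k}.
$$

For fixed $\tau>1$ and large enough $k/d$, this restores geometric convergence to order $\delta^2d/k$.

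For their procedure with $m$ candidates, Sheen and Zhou (2026, Theorem 5.1) obtain this order under three conditions: a small ratio $\delta/\tilde\sigma$, an initial risk at most $\tilde\sigma^2$, and an effective sample size at least of order $d^2\log m$. The present procedure needs no initial condition and only order $d$ accepted samples.

## 4 Proof Sketch of the Main Results

Write $v=\sigma^2$ and $V=R+v$, so that $V$ is the variance of a candidate error.

**Step 1: Reduce the verifier to one function.** Let $h(V)$ be the amount by which acceptance increases the reciprocal variance of $\xi$. Before sampling error, one generation multiplies both $e$ and $v$ by $1/(1+vh(V))$. As $V\to0$, the function $h$ behaves like $e^{-\delta^2/(2V)}$ on the exponential scale for an exact verifier. It tends to $\kappa$ for a noisy one.

**Step 2: Remove the contraction.** Guided by Theorem 3.1, we divide the error by the product of these factors. The squared norm of the result is close to an increasing sum of sampling variances.

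**Step 3: Identify a reflecting boundary.** Refitting changes the variance by a relative amount of order $\gamma$ per generation. Exact verification dominates this effect above $V=\delta^2/(2\log(1/\gamma))$ and is negligible below it. The limit is a reflected integral equation, whose solution gives $r_c$.

**Step 4: Extend to long horizons.** For $c<1$, the remaining noise is summable. For $c>1$, moment bounds allow us to restart the process order $1/\gamma$ generations before time $t$.

## 5 Conclusion

With inherited noise, verification reduces the error and the variance together. A fixed exact threshold then leaves a risk of order $1/\log(k/d)$, while verifier noise or a higher temperature gives order $d/k$.

The analysis uses Gaussian covariates, and the sharp constants require $d\to\infty$. At $c=1$ we have $r_1(s)\to1$, but the theorems do not cover horizons much longer than $k/d$.

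## Appendix A. Common Tools and the Conservation Law

A linear change of coordinates and a rescaling of the responses allow us to take $\Sigma=I_d$ and $\delta=1$. We write $v=\sigma^2$, $V=R+v$ and $\rho=R/v$. A prime on one of these quantities, or on $e$, denotes its value in the next generation.

We use the following standard facts.

- **(F1)** Let $W$ be a $p\times p$ Wishart matrix with $n\ge p+2$ degrees of freedom and scale $\Gamma$. Then $\mathbb EW^{-1}=\Gamma^{-1}/(n-p-1)$. For fixed $g\neq0$, the ratio $g^\top\Gamma^{-1}g/g^\top W^{-1}g$ has law $\chi^2_{n-p+1}$ (Muirhead, 1982, Section 3.2).
- **(F2)** Convolution preserves log-concavity. A centered log-concave variable of variance one has density at most one and $L^p$ norm at most $C_p$ (Lovász and Vempala, 2007, Section 5).
- **(F3)** A nonnegative supermartingale satisfies $\mathbb P(\sup_tX_t\ge a)\le\mathbb EX_0/a$.

### A.1 The Verifier Function

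For $\xi\sim\mathcal N(0,V)$, define

$$
\lambda(V)=\frac{\mathbb E[\xi^2\mid\text{accepted}]}{V},\qquad h(V)=\frac1{V\lambda(V)}-\frac1V .
$$

When $F=0$, integration by parts shows that $\lambda$ equals

$$
\lambda_0(V)=1-\frac{2V^{-1/2}\phi(V^{-1/2})}{2\Phi(V^{-1/2})-1}.
$$

For general $F$, conditioning on $\xi+\sqrt F\varepsilon'$ gives $\lambda(V)=(F+V\lambda_0(V+F))/(V+F)$. Hence

$$
h(V)=\frac{1-\lambda_0(V+F)}{F+V\lambda_0(V+F)}.
$$

This function is continuous and positive, and it tends to $1/(F+1/3)$ at infinity. As $V\to0$,

$$
V\log h(V)\to-\tfrac12\quad(F=0),\qquad h(V)\to\kappa\quad(F>0). \tag{2}
$$

In particular, $\bar h:=\sup h$ is finite, and $\inf h>0$ when $F>0$.

### A.2 Proof of Theorem 3.1

Each candidate satisfies $x=\xi e/V+z$. Here $z\sim\mathcal N(0,\Gamma)$ is independent of $\xi$, and $\Gamma=I-ee^\top/V$. The selection rule is independent of the vectors $z$. Given $\mathcal G_t$, the selected vectors $z$ are therefore independent with law $\mathcal N(0,\Gamma)$.

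Let $X$ and $\boldsymbol\xi$ collect the selected covariates and errors, and put

$$
b=\frac{X^\top\boldsymbol\xi}{\|\boldsymbol\xi\|^2},\qquad W=X^\top\Bigl(I-\frac{\boldsymbol\xi\boldsymbol\xi^\top}{\|\boldsymbol\xi\|^2}\Bigr)X .
$$

Given $\mathcal G_t$, these are independent, $b$ has mean $e/V$, and $W$ is Wishart with $k-1$ degrees of freedom and scale $\Gamma$.

The normal equations read $(W+\|\boldsymbol\xi\|^2bb^\top)e'=\|\boldsymbol\xi\|^2b$. The residual sum of squares is $\mathrm{RSS}=\|\boldsymbol\xi\|^2(1-b^\top e')$. Together these give $We'=\mathrm{RSS}\cdot b$, so

$$
e'/v'=(k/\tau)\,W^{-1}b .
$$

The claim follows from (F1) and $\Gamma^{-1}e/V=e/v$. ∎

## Appendix B. Bounds for One Generation

Fix the current state, write $\lambda=\lambda(V)$, and define

$$
\alpha=\frac1{1+vh(V)}=\frac{\lambda V}{v+\lambda R},\qquad \zeta^2=\frac\alpha\lambda .
$$

Since $0<\lambda\le1$, we have

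$$
\alpha\le1,\qquad 1\le\zeta^2\le\min(1+\rho,\ 1+\bar hV). \tag{3}
$$

**Lemma B.1 (One-generation representation).** *There is a universal $C$ such that, if $k\ge Cd$, then*

$$
R'=\alpha^2R+\alpha v\,(2\sqrt{\alpha\rho}\,U+Y),\qquad v'=\alpha v\,\tau G,
$$

*where $Y\ge0$, $G>0$, and*

$$
\|U\|_{L^2}\le\frac{C\zeta}{\sqrt k},\qquad \sqrt{\alpha\rho}\,|\mathbb EU|\le\frac{C\zeta^2}k,\qquad \|Y-\gamma\|_{L^2}\le C\gamma(\gamma+d^{-1/2})+\frac{C\zeta^2}k,
$$

$$
|\mathbb EG^{\pm1}-(1-\gamma)^{\pm1}|\le C/k,\qquad \operatorname{Var}(G^{\pm1})\le C/k .
$$

*Proof.* **Representation.** Rotate so that $e$ points along the first axis. For an accepted sample, write $\xi=\sqrt{\lambda V}\,\tilde\xi$. Gaussian conditioning gives

$$
x_1=\sqrt{\lambda R/V}\,\tilde\xi+\sqrt{v/V}\,z .
$$

Here $z,x_2,\dots,x_d$ are independent standard normal variables, independent of $\tilde\xi$. The acceptance probability is an even log-concave function of $\xi$. Thus $\tilde\xi$ is centered and log-concave, with variance one.

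Define $\vartheta$ by $\cos\vartheta=\zeta\sqrt{\lambda R/V}$ and $\sin\vartheta=\zeta\sqrt{v/V}$, and put

$$
a=\tilde\xi\cos\vartheta+z\sin\vartheta,\qquad b=\tilde\xi\sin\vartheta-z\cos\vartheta .
$$

Then $a=\zeta x_1$ and $\xi=\alpha\sqrt R\,x_1+\sqrt{\alpha v}\,b$.

From now on, regard $a,b,\tilde\xi,z$ as vectors in $\mathbb R^k$, and let $Z$ be the matrix of the other $d-1$ covariates. Regress $b$ on $(a,Z)$. Denote the coefficients by $(u,u_\perp)$ and the residual sum of squares by $kG$. The representation holds with

$$
U=\zeta u,\qquad Y=\zeta^2u^2+\|u_\perp\|^2 .
$$

**Projection estimates.** Write $X=O_*(m)$ if, for each fixed $p$, we have $\|X\|_{L^p}\le C_pm$ whenever $k\ge C_pd$. Such bounds multiply by Hölder's inequality, and we need only finitely many $p$.

Let $f$ be a linear combination of $a$ and $b$ with unit coefficient vector. Its entries are independent, centered and log-concave, with variance one. By (F2) and the Marcinkiewicz–Zygmund inequality, $\|f\|^2=k+O_*(\sqrt k)$. The density bound gives $\mathbb P(\|f\|^2\le\epsilon k)\le(2\pi e\epsilon)^{k/2}$, so $\|f\|^{-2}=O_*(1/k)$.

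Let $P$ project onto the orthogonal complement of the columns of $Z$. It has rank $\nu=k-d+1$, is rotation invariant in law, and is independent of $(a,b)$. Let $J$ be $P$ or $I-P$, with rank $j$. Then $\|Jf\|^2$ has the law of $\|f\|^2\sum_{i\le j}g_i^2/\sum_{i\le k}g_i^2$, for independent standard normal $g_i$. Therefore

$$
\mathbb E\|Jf\|^2=j,\quad \|Jf\|^2=j+O_*(\sqrt j),\quad \|Pf\|^{-2}=O_*(1/k),\quad \langle Ja,b\rangle=O_*(\sqrt j). \tag{4}
$$

The last bound follows by polarization. We also use the identity

$$
\mathbb EX^{-1}-\mu^{-1}=\mathbb E\frac{(X-\mu)^2}{\mu^2X},\qquad X>0,\quad \mu=\mathbb EX. \tag{5}
$$

**Bounds for $U$.** By (4), $u=\langle Pa,b\rangle/\|Pa\|^2=O_*(k^{-1/2})$. Since $b\cos\vartheta=a\sin\vartheta-z$, Gaussian integration by parts in $z$ gives

$$
\cos\vartheta\;\mathbb Eu=\sin\vartheta-\mathbb E\frac{\langle Pa,z\rangle}{\|Pa\|^2}=\sin\vartheta\,\bigl(1-(\nu-2)\,\mathbb E\|Pa\|^{-2}\bigr).
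$$

The last factor is $O(1/k)$ by (4) and (5). Now use $\sqrt{\alpha\rho}=\zeta\cot\vartheta$.

**Bounds for $G$.** We have $kG=\|Pb\|^2-u^2\|Pa\|^2=\|Pb\|^2+O_*(1)$. Hence $\mathbb EG=1-\gamma+O(1/k)$ and $G-\mathbb EG=O_*(k^{-1/2})$.

The Gram determinant of $(Pa,Pb)$ is $kG\|Pa\|^2$. It equals the Gram determinant of $(P\tilde\xi,Pz)$, which is $\|P\tilde\xi\|^2$ times a $\chi^2_{\nu-1}$ variable. Thus $G^{-1}=O_*(1)$ by (4). The mean bound for $G^{-1}$ follows from (5). The variance bound follows from $G^{-1}-(\mathbb EG)^{-1}=O_*(k^{-1/2})$.

**Bound for $Y$.** If $d=1$, then $u_\perp$ is absent and the bound is immediate. Otherwise $u_\perp=(Z^\top Z)^{-1}Z^\top(b-ua)$. The matrix $Z^\top Z$ is independent of $Z(Z^\top Z)^{-1/2}$, and the latter determines $P$. By (F1) and (4),

$$
\|u_\perp\|^2\overset{d}{=}\frac{\|(I-P)(b-ua)\|^2}{\chi^2_{\nu+1}}=\frac{d+O_*(\sqrt d)}{\chi^2_{\nu+1}}=\gamma\bigl(1+O_*(\gamma+d^{-1/2})\bigr).
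$$

Adding $\zeta^2u^2=O_*(\zeta^2/k)$ completes the proof. ∎

**Proof of Theorem 3.5.** For any $F\ge0$, Lemma B.1 gives $\tau\rho'=(\alpha\rho+2\sqrt{\alpha\rho}\,U+Y)/G$. By (3) and the Cauchy–Schwarz inequality,

$$
\sqrt{\alpha\rho}\,|\mathbb E(U/G)|\le\sqrt{\alpha\rho}\,|\mathbb EU|\,\mathbb EG^{-1}+\sqrt\rho\,\|U\|_{L^2}\sqrt{\operatorname{Var}G^{-1}}\le\frac{C(1+\rho)}k .
$$

Similarly, $\mathbb E(Y/G)\le C\gamma+C(1+\rho)/k$. For a suitable constant in the definition of $q$, it follows that

$$
\mathbb E\rho'\le q\rho+C\gamma/\tau,\qquad \mathbb E(\tau G)^{-1}\le q. \tag{6}
$$

Under exact verification, $\mathrm{RSS}\le\sum_i\xi_i^2\le k$. Hence $R_t=v_t\rho_t\le\tau\rho_t$ for $t\ge1$. Iterating (6) proves the theorem. ∎

## Appendix C. The Rescaled Process

From now on, $d\to\infty$, $\gamma\to0$ and $(\tau-1)/\gamma\to c$. Constants may depend on the fixed parameters. Let $U_t,Y_t,G_t$ be the variables of Lemma B.1 for the step from $t$ to $t+1$. Define

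$$
\Omega_t=\prod_{j<t}\tau G_j,\qquad \Lambda_t=\frac{\Omega_t}{v_t},\qquad N_t=\Lambda_t^2R_t,\qquad \Xi_t=\Lambda_tV_t .
$$

Note that $\Xi_t=\Omega_t+N_t/\Lambda_t=\Omega_t(1+\rho_t)$ and $N_0=\rho_0\Lambda_0$.

With $g_t=\Omega_t\Lambda_{t+1}$, Lemma B.1 becomes

$$
\Lambda_{t+1}=\Lambda_t+\Omega_th(V_t),\qquad N_{t+1}=N_t+g_t\bigl(2\sqrt{\alpha_t\rho_t}\,U_t+Y_t\bigr). \tag{7}
$$

Here $g_t\alpha_t\rho_t=N_t$. The sequence $\Lambda_t$ is increasing, and $g_t$ is $\mathcal F_t$-measurable. Put

$$
A_t=N_0+\gamma\sum_{j<t}g_j,\qquad \omega(s)=e^{(c-1)s}.
$$

To permit restarts, we allow any deterministic initial states and horizons $T$ of the following two kinds.

- **(H1)** $T=\lceil s_*/\gamma\rceil$ for a fixed $s_*>0$, and $\rho_0=O(1)$.
- **(H2)** $T=\infty$, $c<1$, and $\rho_0+v_0=O(1)$.

The value of an increasing sequence at infinity means its limit.

**Lemma C.1 (Uniform estimates).** *Under (H1) or (H2):*

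1. $\sup_{t\le T}|\Omega_t-\omega(\gamma t)|+\gamma\sum_{t\le T}|\Omega_t-\omega(\gamma t)|=o_P(1)$.
2. $\sup_{t\le T}(\Xi_t+\zeta_t)=O_P(1)$.
3. *If $T'\le T$ and $a>0$ are deterministic and $A_{T'}=O_P(a)$, then $\sup_{t\le T'}|N_t-A_t|=o_P(a)$.*

*Proof.* **Part 1.** Since $1/k=o(\gamma)$, we have, uniformly over states,

$$
m_t:=\mathbb E[\tau G_t\mid\mathcal F_t]=1+(c-1)\gamma+o(\gamma).
$$

The martingale $\Omega_t/\prod_{j<t}m_j$ has mean one and second moment at most $(1+C/k)^t$. Under (H1), this bound is $1+O(1/d)$, and Doob's inequality proves the claim.

Under (H2), eventually $m_t\le1-(1-c)\gamma/2$. For any fixed $s$, this and (F3) give

$$
\mathbb E\,\gamma\sum_{t\ge s/\gamma}\Omega_t\le Ce^{-(1-c)s/2},\qquad \mathbb P\Bigl(\sup_{t\ge s/\gamma}\Omega_t>\epsilon\Bigr)\le\frac{e^{-(1-c)s/2}}{\epsilon}.
$$

Combine these bounds with the finite horizon result and let $s\to\infty$.

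**Part 2.** By (7), Lemma B.1 and $\Lambda_{t+1}\ge\Lambda_t$,

$$
\mathbb E[\Xi_{t+1}\mid\mathcal F_t]\le\Xi_t+C\gamma\Omega_t\zeta_t^2 .
$$

By (3), $\Omega_t\zeta_t^2\le\Xi_t$, so $(1+C\gamma)^{-t}\Xi_t$ is a supermartingale. Hence, from every initial state,

$$
\mathbb P\Bigl(\max_{t\le\lceil s_*/\gamma\rceil}\Xi_t>x\Bigr)\le\frac{C(s_*)(1+\rho_0)}{x}. \tag{8}
$$

Together with $\zeta_t^2\le\Xi_t/\Omega_t$ and Part 1, this settles (H1).

Under (H2), we use $V_t=\Xi_t/\Lambda_t\le v_0\Xi_t$ and (3) to get $\zeta_t^2\le C(1+\Xi_t)$. Then $(1+\Xi_t)\prod_{j<t}(1+C\gamma\Omega_j)^{-1}$ is a supermartingale. Since $\gamma\sum_j\Omega_j=O_P(1)$, the claim follows from (F3).

**Part 3.** Fix $B>1$. Let $\varsigma$ be the minimum of $T'$ and the first $t$ at which $\zeta_t>B$, $A_{t+1}>Ba$, or $N_t>2Ba$. This is a stopping time, and $\gamma\sum_{t<\varsigma}g_t\le Ba$.

The increment of $N_t-A_t$ is

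$$
2\sqrt{g_tN_t}\,\bigl(U_t-\mathbb E[U_t\mid\mathcal F_t]\bigr)+2g_t\sqrt{\alpha_t\rho_t}\,\mathbb E[U_t\mid\mathcal F_t]+g_t(Y_t-\gamma).
$$

Up to time $\varsigma$, the first terms form a martingale with total variance at most $CB^4a^2/d$. The other terms have expected absolute sum at most $CB^3a(\gamma+d^{-1/2})$. Thus $\sup_{t\le\varsigma}|N_t-A_t|=o_P(a)$.

If this supremum is less than $Ba$, while $\sup_{t\le T}\zeta_t\le B$ and $A_{T'}\le Ba$, then $\varsigma=T'$. Letting $B\to\infty$ finishes the proof. ∎

## Appendix D. Proofs for Exact Verification

Let $F=0$. For a scale $M\to\infty$, put

$$
\ell=2\log M,\qquad t_0=\lceil M/\log M\rceil,\qquad \bar\Lambda_t=\Lambda_t/\ell .
$$

Fix $\epsilon\in(0,1)$. By (2), and because $h$ is bounded below away from $V=0$, all large $M$ satisfy

$$
\ell V\le\frac1{1+\epsilon}\ \Rightarrow\ h(V)\le\frac1M,\qquad \ell V\ge\frac1{1-\epsilon}\ \Rightarrow\ h(V)\ge M^{-1+\epsilon/2}. \tag{9}
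$$

If $\ell V_i>1/2$, then $\Lambda_i\le2\ell\,\Xi_i$. Considering the last such $i<t$ in (7), if there is one, gives

$$
\Lambda_t\le\Lambda_0+(2\ell+\bar h)\max_{j\le t}\Xi_j+\frac1M\sum_{j<t}\Omega_j . \tag{10}
$$

Define

$$
\Pi_t=\tfrac12\Bigl(\Omega_t+\sqrt{\Omega_t^2+4N_t/\ell}\Bigr).
$$

Since $\ell V_t=\Omega_t/\bar\Lambda_t+(N_t/\ell)/\bar\Lambda_t^2$, this is the value of $\bar\Lambda_t$ at which $\ell V_t=1$. Moreover, $\ell V_t\le\Pi_t/\bar\Lambda_t$ when $\bar\Lambda_t\ge\Pi_t$, and the reverse inequality holds when $\bar\Lambda_t\le\Pi_t$.

### D.1 Reflection

**Lemma D.1.** *Assume (H1) or (H2). Suppose that $M\le1/\gamma$, $\Lambda_0=O(\ell)$, and that a deterministic $T'\in[t_0,T]$ satisfies $\sum_{j<T'}\Omega_j=O_P(M)$. Then $\bar\Lambda_{T'}=O_P(1)$ and $\sup_{t\le T'}|N_t-A_t|=o_P(\ell)$. Uniformly over $t_0\le t\le T'$,*

$$
\bar\Lambda_t=\max\Bigl(\bar\Lambda_0,\ \max_{j\le t}\Pi_j\Bigr)+o_P(1).
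$$

*Proof.* The first claim follows from (10) and Lemma C.1(2). It gives $A_{T'}=O_P(\ell)$, so Lemma C.1(3) proves the second. In particular, $\sup_{t\le T'}\Pi_t=O_P(1)$.

For the upper bound, an index with $\bar\Lambda_j\ge(1+\epsilon)\Pi_j$ has $h(V_j)\le1/M$ by (9). Considering the last index before $t$ that is not of this kind, we obtain

$$
\bar\Lambda_t\le\max\Bigl(\bar\Lambda_0,(1+\epsilon)\max_{j\le t}\Pi_j\Bigr)+\frac1\ell\Bigl(\bar h\sup_{j\le T'}\Omega_j+\frac1M\sum_{j<T'}\Omega_j\Bigr).
$$

The last term is $o_P(1)$.

For the lower bound, Lemma C.1(1) and the first two claims give, uniformly over $i\le t\le T'$,

$$
|\Omega_t-\Omega_i|+\frac{|N_t-N_i|}{\ell}\le O_P(1)\,\gamma\sum_{i\le j<t}\Omega_j+o_P(1). \tag{11}
$$

Call $j$ *low* if $\bar\Lambda_j\le(1-\epsilon)\Pi_j$. By (7) and (9),

$$
\sum_{j<T',\ j\text{ low}}\Omega_j\le M^{1-\epsilon/2}\Lambda_{T'}=o_P(t_0).
$$

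Since $\gamma t_0\to0$, we have $\Omega_j=1+o_P(1)$ uniformly for $j\le t_0$. With probability tending to one, some $j<t_0$ is therefore not low.

For $t\ge t_0$, let $i\le t$ be the last index that is not low. Then $\gamma\sum_{i\le j<t}\Omega_j=o_P(1)$ uniformly in $t$, and (11) gives

$$
\bar\Lambda_t\ge\bar\Lambda_i\ge(1-\epsilon)\Pi_i\ge(1-\epsilon)\Pi_t-o_P(1).
$$

By (11), also $\Pi_j=\Pi_{t_0}+o_P(1)$ uniformly for $j\le t_0$. Monotonicity of $\bar\Lambda$ now gives the lower bound, up to the factor $1-\epsilon$. Let $\epsilon\to0$. ∎

### D.2 The Limiting Equation

For $l_0,a_0\ge0$, consider

$$
\mathsf A(s)=a_0+\int_0^s\omega\mathsf L,\qquad \mathsf L(s)=\max\Bigl(l_0,\sup_{u\le s}\mathsf P(u)\Bigr),\qquad \mathsf P=\tfrac12\Bigl(\omega+\sqrt{\omega^2+4\mathsf A}\Bigr). \tag{12}
$$

**Lemma D.2.** *Assume (H1) or (H2), take $M=1/\gamma$, and suppose that $(\bar\Lambda_0,N_0/\ell)\to(l_0,a_0)$. Let $(\mathsf L,\mathsf A)$ be a bounded solution of (12), on $[0,s_*+1]$ under (H1) and on $[0,\infty)$ under (H2). Then*

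$$
\sup_{t_0\le t\le T}\left|\ell R_t-\frac{\mathsf A(\gamma t)}{\mathsf L(\gamma t)^2}\right|=o_P(1).
$$

*Proof.* By Lemma C.1(1), Lemma D.1 applies with $T'=T$. Let $D_t=|\bar\Lambda_t-\mathsf L(\gamma t)|$.

The increments of $\bar\Lambda$ are uniformly $o_P(1)$. The function $\omega\mathsf L$ has bounded variation, so its Riemann sums converge uniformly. Hence, uniformly in $t\le T$,

$$
|N_t/\ell-\mathsf A(\gamma t)|\le\gamma\sum_{j<t}\Omega_jD_j+o_P(1). \tag{13}
$$

Since $\mathsf L\ge\mathsf P(0)\ge1$, the function $\omega^2+4\mathsf A$ is bounded away from zero, and $\mathsf P$ is Lipschitz. Using $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$, Lemma D.1 and (13) give

$$
D_t\le C\gamma\sum_{j<t}\Omega_jD_j+o_P(1),\qquad t_0\le t\le T.
$$

The terms with $j<t_0$ contribute $O_P(\gamma t_0)=o_P(1)$. Since $\gamma\sum_{j<T}\Omega_j=O_P(1)$, the discrete Grönwall inequality gives $\sup_{t_0\le t\le T}D_t=o_P(1)$. The result follows from (13) and $\ell R_t=(N_t/\ell)/\bar\Lambda_t^2$. ∎

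We need three families of solutions.

**(a) $c\le0$ and $l_0=a_0=0$.** Take $\mathsf L=1$ and $\mathsf A=r_c$. Then $\omega+\mathsf A\le1$, so $\mathsf P\le1=\mathsf P(0)$, and (12) holds.

**(b) $c\ge0$.** Let $r$ solve the differential equation in (1) from any initial value in $[0,1)$. Put $\mathsf L=\omega/(1-r)$ and $\mathsf A=r\mathsf L^2$. Then $\mathsf L=\mathsf P$, and differentiation gives

$$
\mathsf L'=\frac{c\,\omega}{1+r}\ge0,\qquad \mathsf A'=\omega\mathsf L .
$$

For $r=r_c$, this solves (12) with $l_0=a_0=0$. It is bounded on $[0,\infty)$ when $c<1$.

**(c) $c>1$ and $(l_0,a_0)$ in a bounded set.** Let $l_1=\max(l_0,\mathsf P(0))$, which lies in some interval $[1,B]$. Keep $\mathsf L=l_1$ until $\omega/l_1+\mathsf A/l_1^2$ reaches one. This quantity has derivative $c\omega/l_1\ge1/B$, so it reaches one by time $B$. At that time

$$
\mathsf A/\mathsf L^2=1-\omega/l_1\in[0,1-1/B].
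$$

Continue with the solution in (b). By (1), $\mathsf A(s)/\mathsf L(s)^2\to1/(2c-1)$ as $s\to\infty$, uniformly over the bounded set.

### D.3 Proof of Theorem 3.2

By passing to subsequences, assume that $\gamma t\to s\in[0,\infty]$. Assumption 2.1 gives $\Lambda_0=O(1)$ and $N_0=R_0/v_0^2=O(1)$.

**Case 1: $s=0$.** Apply Lemma D.1 under (H1), with $M=T'=t$. Since $A_t=N_0+O_P(\gamma t\ell)=o_P(\ell)$, we have $\Pi_j=1+o_P(1)$ uniformly for $j\le t$. Thus $\Lambda_j=(1+o_P(1))\ell$ uniformly for $t_0\le j\le t$, and

$$
A_t=N_0+(1+o_P(1))\gamma t\ell .
$$

Lemma C.1(3), with $a=N_0+\gamma t\ell$, now gives

$$
R_t=\frac{N_t}{\Lambda_t^2}=(1+o_P(1))\Bigl(\frac{N_0}{\ell^2}+\frac{\gamma t}\ell\Bigr).
$$

This is the claim, because $\ell=2\log t$ and $r_c(u)\sim u$ as $u\to0$.

In the remaining cases, take $M=1/\gamma$. The first term in the theorem is $O(\ell^{-2})$ and is negligible. It suffices to show that $\ell R_t\to r_c(s)$ in probability, where $r_c(\infty)$ denotes the limit of $r_c$.

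**Case 2: $0<s<\infty$, or $s=\infty$ and $c<1$.** Apply Lemma D.2 with solution (a) or (b). Use (H1) with $s_*>s$ when $s$ is finite, and (H2) otherwise.

**Case 3: $s=\infty$ and $c>1$.** Here $q=1-(c-1)\gamma+o(\gamma)$, so (6) gives

$$
\sup_j\mathbb E\rho_j\le C. \tag{14}
$$

We next bound $p_j:=1/(\ell v_j)$. Let $J=\lceil1/\gamma\rceil$ and $\Xi^*=\max_{j\le J}\Xi_j$. From any initial state, (10) gives $p_j\le(p_0+C\Xi^*)/\Omega_j$ for $j\le J$. Also, (6) gives $\mathbb E\Omega_j^{-1}\le q^j$, and (8) gives $\mathbb E\sqrt{\Xi^*}\le C\sqrt{1+\rho_0}$. By the Jensen and Cauchy–Schwarz inequalities,

$$
\mathbb Ep_j^{1/4}\le q^{j/4}p_0^{1/4}+C(1+\rho_0)^{1/4},\qquad j\le J .
$$

We have $q^J\to e^{1-c}<1$. Applying this inequality over successive blocks, with the Markov property and (14), yields $\sup_j\mathbb Ep_j^{1/4}\le C$.

Fix $\eta>0$. There is a constant $B$ such that, at every time, the state lies in $\mathcal K=\{\rho\le B,\ p\le B\}$ with probability at least $1-\eta$. A process restarted in $\mathcal K$ has $\bar\Lambda_0\le B$ and $N_0/\ell\le B^2$.

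By (c), choose $s_*$ so that $\mathsf A(s_*)/\mathsf L(s_*)^2$ is within $\eta$ of $1/(2c-1)$ for all such initial values. Let $T=\lceil s_*/\gamma\rceil$. Every sequence of states in $\mathcal K$ has a subsequence to which Lemma D.2 applies. Hence

$$
\sup_{\text{initial states in }\mathcal K}\mathbb P\Bigl(\Bigl|\ell R_T-\frac1{2c-1}\Bigr|>2\eta\Bigr)\to0 .
$$

Restart the original process at time $t-T$, and then let $\eta\to0$. ∎

## Appendix E. Proofs for Noisy Verification

**Proof of Theorem 3.3.** Assume (H1) or (H2), with $t\le T$ and $t\to\infty$. Put

$$
I_j=\sum_{i<j}\Omega_i,\qquad I=\sum_{i<t}\omega(\gamma i)\asymp\min(t,1/\gamma).
$$

By Lemma C.1(1), $I_t=(1+o_P(1))I$.

Let $j_0=\lfloor\sqrt I\rfloor$. Since $\inf h>0$, we have $\Lambda_{j_0}\to\infty$ in probability. Lemma C.1(2) then shows that $V_j=\Xi_j/\Lambda_j=o_P(1)$ uniformly for $j_0\le j\le t$. By (2) and (7), uniformly for $j\le t$,

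$$
\Lambda_j=\Lambda_0+\kappa I_j+o_P(I).
$$

Moreover,

$$
\sum_{j<t}\Omega_jI_{j+1}=\tfrac12\Bigl(I_t^2+\sum_{j<t}\Omega_j^2\Bigr)=(1+o_P(1))\frac{I^2}2 .
$$

These relations evaluate $A_t$, and Lemma C.1(3) gives

$$
R_t=(1+o_P(1))\,\frac{N_0+\gamma\Lambda_0I+\gamma\kappa I^2/2}{(\Lambda_0+\kappa I)^2}. \tag{15}
$$

Under Assumption 2.1, $\Lambda_0=O(1)$, so the fraction is asymptotic to $N_0/(\kappa I)^2+\gamma/(2\kappa)$. Pass to a subsequence on which $\gamma t$ converges in $[0,\infty]$. If the limit is zero, then $I\sim t$. Otherwise both $N_0/I^2$ and $N_0/t^2$ are $O(\gamma^2)$ and are negligible. This proves the theorem unless $c>1$ and $\gamma t\to\infty$.

In that case, (14) holds, and (6) gives $\mathbb E(1/v')\le q(1/v+\bar h)$. Hence $\sup_j\mathbb E(\rho_j+\gamma/v_j)\le C$.

Restart at time $t-\lceil s_*/\gamma\rceil$. With probability at least $1-C/B$, the restarted process has $\rho_0\le B$, $\gamma\Lambda_0\le B$ and $\gamma N_0\le B^2$. Equation (15) holds along every sequence of such states. Since $\gamma I\ge s_*$, its fraction equals $(1+O_B(1/s_*))\,\gamma/(2\kappa)$. Let $s_*\to\infty$ and then $B\to\infty$. ∎

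**Proof of Corollary 3.4.** Return to the original coordinates. Write $x_{-S}=Hx_S+\tilde x$, where $H=\Sigma_{-S,S}\Sigma_{SS}^{-1}$ and $\tilde x$ is independent of $x_S$. Put $\tilde e_t=e_{t,S}+H^\top e_{0,-S}$. Then

$$
\xi=\bigl(x_S^\top\tilde e_t+\sigma_t\varepsilon\bigr)+\tilde x^\top e_{0,-S},\qquad R_t=\tilde e_t^\top\Sigma_{SS}\tilde e_t+F .
$$

The last term in $\xi$ has law $\mathcal N(0,F)$ and is independent of $(x_S,\varepsilon)$.

Partial fine-tuning regresses $y-x_{-S}^\top\hat\beta_{0,-S}=x_S^\top\hat\beta_{t,S}+\sigma_t\varepsilon$ on $x_S$. The term $\tilde x^\top e_{0,-S}$ therefore affects only acceptance. Thus $(\tilde e_t,\sigma_t)$ is the process of Section 2 in dimension $|S|$ with verifier noise variance $F$, and Theorem 3.3 applies. ∎
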